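# Patient Rounds: The Price of Packet Order and the Power of Randomization in Load-Balanced Switching

Claude

*Autonomous unpublished manuscript*

## Abstract

Load-balanced switches scale well, but their worst-case delay guarantees do not. Without speedup, an $N$-port switch has only been known to follow an ideal output-queued switch within $O(N^2)$ slots. We study how much of this relative delay is due to determinism and how much to packet ordering. We assume that ports can exchange control messages and that traffic is independent of the switch's random choices.

Without speedup, and on traffic of polynomial length, we separate three classes of switches. Deterministic switches need relative delay $\Omega(N^2)$. A randomized switch with resequencing buffers achieves $O(N\log N)$ with high probability. Reordering-free switches need $\Omega(N^{3/2})$, even if randomized and centralized.

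We also propose a reordering-free switch, Patient Rounds, with constant amortized work per port and slot. With speedup $1/(1-\varepsilon)$, every packet of every traffic sequence has expected relative delay $O(N\varepsilon^{-1/2}\log(N/\varepsilon))$. This is $O(N^{3/2}\log N)$ at $\varepsilon=1/N$. If the output-queued delay has a known bound $\sigma$, the expected total delay is $O(\sigma+N\log(N/\varepsilon))$, which is optimal up to the logarithm.

## 1 Introduction

A load-balanced switch [6] sends each packet through two fabrics that repeat a fixed pattern of connections. The first fabric spreads packets over $N$ intermediate ports, and the second carries them to their outputs. Packets of one virtual output queue (VOQ) take different paths and can overtake each other. A switch must either repair the order in a resequencing buffer at the output, or be *reordering-free*, meaning that the packets of each VOQ reach the output in order.

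Ding et al. [8] brought randomization to this problem. Their Sprinklers switch aims to be reordering-free while performing as well as a switch that ignores order. They prove stability with high probability when stripe sizes match the VOQ rates. However, a lightly loaded VOQ can take on the order of $N^2$ slots to fill a stripe.

The same quadratic term appears throughout the literature. The usual worst-case measure is the *relative delay*, the time by which a packet trails its departure from an output-queued switch. Without speedup, the best bound we know for arbitrary traffic is $O(N^2)$ [7], whereas the fabrics themselves impose only $N-1$. This leaves two basic questions behind Sprinklers unanswered. Can randomization remove the quadratic term? Can a reordering-free switch really be as good as an unconstrained one?

### 1.1 Our approach

We group packets by output rather than by VOQ. Up to $N$ consecutive packets for one output form a *round* and use distinct intermediate ports. The second fabric is then free of conflicts, and it remains to balance each input over the intermediate ports.

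Once a round is complete, we can choose its ports to correct the imbalance of its inputs. Waiting for every round to complete is too expensive, so each round receives a random *patience*. If the patience runs out, the round's packets leave on default ports. We show that the rounds which do wait can correct the errors of all the others, even though those errors are correlated.

### 1.2 Contributions of the paper

Our upper bounds allow control messages between ports and assume that the traffic does not depend on the switch's coins. The speedup is $1/(1-\varepsilon)$.

- First, we give a reordering-free switch with nearly optimal delay at every load. If the output-queued delay is at most a known $\sigma$, each packet has expected delay $O(\sigma+N\log(N/\varepsilon))$. Without speedup, all packets arriving in the first $T$ slots have delay $O(\sigma+N\log(NT))$ with high probability.
- Second, with no restriction on burstiness and $\varepsilon>0$, the same scheme has expected relative delay $O(N\varepsilon^{-1/2}\log(N/\varepsilon))$. Deterministic reordering-free switches need $\Omega(N\min\{1/\varepsilon,N\})$.
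- Third, we prove that packet order has a polynomial price. Every reordering-free switch has worst-case relative delay $\Omega(N\min\{\varepsilon^{-1/3},N^{1/2}\})$ on traffic of length $O(N^3)$. With resequencing, $O(N\log N)$ is achievable on traffic of that length.
- Fourth, without speedup, every deterministic switch has worst-case relative delay $\Omega(N^2)$, even with resequencing and central control. The bound of [7] is therefore optimal for deterministic switches.

We do not determine the exact exponent of $\varepsilon$ for randomized reordering-free switches under arbitrary traffic.

### 1.3 Outline of the paper

Sec. 2 reviews earlier work, and Sec. 3 describes the model and our scheme. Sec. 4 proves the upper bounds and Sec. 5 the lower bounds. Sec. 6 lists what remains open.

## 2 Existing Solutions

### 2.1 Resequencing- and Aggregation-Based

Chang, Lee and Lien [7] spread each flow in round-robin order and resequence at the output. When flows are VOQs, their relative delay is $O(N^2)$. Full Frames First [14] avoids resequencing and keeps the *average* delay within $O(N^2)$ of output queueing. UFS and FOFF [13], Padded Frames [12] and Sprinklers [8] also aggregate the packets of a VOQ, and none has a subquadratic guarantee on relative delay.

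Our default ports rotate per destination from a random start. That rule is known from fat-tree load balancing, where it has been analyzed for permutation traffic [19].

### 2.2 Matching- and Feedback-Based

The Concurrent Matching Switch [18] and feedback-based switches [11] preserve order by exchanging control information. From [18] we borrow the idea of reserving ports first and then filling them in VOQ order. The frame-aggregated version [17] has average delay $O(N\log N)$ for Bernoulli traffic at a fixed load below one. Our bounds apply to each packet, need no stochastic traffic model, and remain useful near full load.

### 2.3 Lower Bounds and Online Discrepancy

Attiya and Hay [3, 4] prove lower bounds on the relative delay of parallel packet switches whose inputs dispatch with local or outdated information. Mneimneh [20] rules out full throughput without reordering when inputs and outputs have no buffers. Our lower bounds restrict neither the information shared nor the input and intermediate buffers.

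Our balancing rule adapts the self-balancing walk of Alweiss, Liu and Sawhney [2], and Lemma 3 is a dual form of their covariance bound. Theorem 3 is a fairly direct application of their idea. Theorem 5 builds on the pairing argument for the carpool problem [1]; see [5, 16] for recent work on that problem. Balancing with only partial control is studied for independent samples in [9]. In our setting the uncontrolled steps are correlated, and controlling a step costs waiting time.

## 3 Our scheme

### 3.1 Switch Model

Let $N\ge4$ be even, and number ports modulo $N$. In slot $t\ge0$, input $i$ can send one packet to intermediate port $i+t$, and intermediate port $j+t$ can send one packet to output $j$. Each packet crosses each fabric once, and buffers are unlimited. Frame $f$ consists of slots $fN,\dots,fN+N-1$. A switch is always *online*: it acts on the arrivals so far and on its own coins. Control messages are not charged.

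Fix $0\le\varepsilon\le1/2$. Call $t$ a *line slot* if $\lfloor(1-\varepsilon)(t+1)\rfloor>\lfloor(1-\varepsilon)t\rfloor$. Any $n$ consecutive slots contain at most $(1-\varepsilon)n+1$ line slots. Packets arrive only in line slots, at most one per input. Thus $\varepsilon=0$ means no speedup. The arrival sequence is arbitrary, but is fixed independently of the switch's coins.

The *reference* is a FIFO output-queued switch that sends one packet per output in each line slot, with ties broken by input number. A packet may leave it in its arrival slot. Let $d(p)$ be the slot in which packet $p$ leaves the reference. If $p$ is *delivered* to its output port in slot $t$, its relative delay is
$$R(p)=\max\{0,\;t-d(p)\}.$$
Traffic is *$\sigma$-smooth* if no packet waits more than $\sigma$ slots in the reference. For example, if each output receives at most $(1-\varepsilon)n+b$ packets in any $n$ slots, then $\sigma=O(b+1)$.

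A lone packet from input $N-1$ to output $0$ has relative delay at least $N-1$ in any switch. A burst of $\Theta(\sigma)$ packets for one output forces delay $\Omega(\sigma)$. So the worst-case total delay on $\sigma$-smooth traffic is always $\Omega(\sigma+N)$.

### 3.2 Intuition Behind Patient Rounds

If every round waited until it was complete, one input could hold a partly filled round for each output. That is $\Theta(N^2)$ packets, and a fully loaded input cannot make up the transmission time it loses. If no round waited, nothing would stop an input from drifting toward some intermediate ports.

We let a round wait for $a$ time units with probability about $1/a$. The expected number of packets held at an input is then a harmonic sum. A round that takes $L$ units to fill is corrected with probability about $1/L$, so slow rounds are poorly controlled. On the other hand, an output fills only one round at a time, so it cannot produce many slow rounds. These two effects cancel in a Cauchy–Schwarz inequality in Sec. 4.2.2.

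### 3.3 Operations of the Switch

Time is divided into *ticks* of $H$ frames, *epochs* of $K$ frames and *eras* of $J$ frames, where $H$ divides $K$ and $K$ divides $J$. Ports are assigned once per tick, random offsets are redrawn once per epoch, and counters are reset once per era. A fourth parameter $D$ is the tolerated imbalance. The values are set in Sec. 4.2.

#### 3.3.1 Forming rounds

Each output has at most one open round and a FIFO list. Its packets join the open round in reference order, and a round is opened when one is needed. A round is closed as soon as it has $N$ packets. Closing a round appends it to the list. At the end of every frame, the output takes three steps.

1. If the epoch ends, close the open round, if any, and append two dummy entries to the list.
2. If the list is empty, close the open round, if any.
3. Remove the first list entry, if any. If it is a round $r$, call the current frame $\mathrm{due}(r)$.

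This bookkeeping moves no packets and depends only on the traffic. The *age* of a round is the number of ticks from that of its first packet through the current one, inclusive. Its *span* $L_r$ is its age when it closes.

#### 3.3.2 Assigning intermediate ports

For each output and epoch, draw an independent uniform *offset* $o\in\{0,\dots,N-1\}$. A round has places $0,\dots,N-1$, which its packets fill in order. The *default port* of place $\kappa$ is $o+\kappa$. Each round draws an independent integer patience $\tau_r$ with
$$\mathbb P(\tau_r\ge a)=\min\{1,2/a\},\qquad a\ge1 .$$

At the end of a tick, consider each round that is open or has closed during that tick.

- If its age exceeds $\tau_r$, it is *released*. All its packets that have no port yet receive their default ports.
- Otherwise, if it is closed, it is *balanced* by Algorithm 1.
- Otherwise, its packets keep waiting.

Thus round $r$ is balanced with probability $f_r=\min\{1,2/L_r\}$.

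For a closed round, let $v_\kappa\in\mathbb R^N$ be the unit vector of the input whose packet fills place $\kappa$, or $0$ if the place is empty. The mean and covariance of these $N$ vectors are
$$\mu_r=\frac1N\sum_\kappa v_\kappa,\qquad C_r=\mathrm{diag}(\mu_r)-\mu_r\mu_r^{\mathsf T}.$$
Let $O_r^\ell$ be the vector of the place that receives port $\ell$.

The *counter vector* $x^\ell\in\mathbb R^N$ is the sum of $O_r^\ell-\mu_r$ over all rounds closed in earlier ticks of the current era. Its $i$th entry measures how much input $i$ has overused port $\ell$. Note that $\sum_\ell x^\ell=0$.

> **Algorithm 1: Balancing a round**
>
> 1. Map the places to the ports by a uniformly random bijection.
> 2. Independently, split the places into pairs uniformly at random.
> 3. For each pair $\kappa,\kappa'$ with ports $\ell,\ell'$, exchange the two ports with probability
> $$\frac12+\frac{(v_\kappa-v_{\kappa'})\cdot(x^\ell-x^{\ell'})}{8D},$$
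> truncated to $[0,1]$.
> 4. Each input lists the ports of its places in the cyclic order $o,o+1,\dots$ and gives them to its packets in this round, oldest first.

#### 3.3.3 Forwarding

Packets assigned at the end of one tick join FIFO queues at the end of the next, which leaves a tick for control messages. There is one queue for each link from an input to an intermediate port.

Each output receives its rounds in order. The delivery frame $F(r)$ is the earliest frame that meets two conditions:

- It starts after $r$ has closed and all packets of $r$ have reached their intermediate ports.
- It exceeds the previous round's delivery frame by at least $1$, and by at least $2$ if that round belongs to an earlier epoch.

The round is sent in $N$ consecutive slots, starting in the slot of frame $F(r)$ in which the output is connected to port $o$.

These transmissions never overlap. Within a round, the ports of each VOQ follow the order $o,o+1,\dots$ in which the output visits them. Hence the switch is **reordering-free for every outcome of its coins**.

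A round costs $O(N)$ operations, if each counter is stored as a packet count together with one total per input. On average at most $2N$ rounds close per frame, so the amortized work is $O(1)$ per port and slot. The exchanges of one tick can run in parallel, and each reads four counters held at two inputs.

## 4 Delay analysis

### 4.1 Formal statement of the results

For $\varepsilon>0$, we say that a switch *guarantees* an integer $B$ if every packet $p$ satisfies
$$\mathbb E\big[(R(p)-B)^+\big]\le(\varepsilon/N)^{10}.$$
This gives $\mathbb E R(p)\le B+1$ and $\mathbb P(R(p)>B)\le(\varepsilon/N)^{10}$, however late $p$ arrives.

**Theorem 1.** *Given $\sigma$, Patient Rounds can be configured so that the following holds for all $\sigma$-smooth traffic.*

*(a) If $\varepsilon>0$, it guarantees $O(\sigma+N\log(N/\varepsilon))$.*

*(b) If $\varepsilon=0$ and all packets arrive in the first $T$ slots, for a given $T$, then with probability at least $1-1/(NT)$ all packets have $R(p)=O(\sigma+N\log(NT))$.*

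The total delay is at most $\sigma+R(p)$, so it has the same order.

**Theorem 2.** *If $\varepsilon>0$, Patient Rounds can be configured to guarantee $O(N\varepsilon^{-1/2}\log(N/\varepsilon))$ for all traffic.*

**Theorem 3.** *For every $\varepsilon\ge0$ and $T$, there is a centralized randomized switch with resequencing buffers that has the following property. For any traffic arriving in the first $T$ slots, with probability at least $1-1/(NT)$, it reproduces the departures of the reference with a fixed lag of $O(N\log(NT))$ slots.*

We use two standard inequalities.

**Freedman's inequality [10].** Let $S$ be a sum of martingale differences, each bounded in absolute value by $b$. The probability that $S\ge\lambda$ while the conditional variances sum to at most $v$ is at most
$$\exp\big(-\lambda^2/(2v+2b\lambda/3)\big).\tag{1}$$

**Kingman's inequality [15].** A random walk that starts at $0$ and has i.i.d. steps of mean $-\nu<0$ and variance $v$ has expected supremum at most $v/(2\nu)$.

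### 4.2 Proof of Theorems 1 and 2

We use the following parameters, where $m$ will bound the spans.

| | $m$ | $H$ | $K$ |
|---|---|---|---|
| Theorem 1(a) | $2$ | $\lceil\sigma/N\rceil+8$ | $H\lceil3/\varepsilon\rceil$ |
| Theorem 1(b) | $2$ | $\lceil\sigma/N\rceil+8$ | $\infty$ |
| Theorem 2 | $\lceil\sqrt{3/\varepsilon}\,\rceil$ | $m$ | $mH$ |

In all cases, set
$$D=\big\lceil 2H(1+\ln m)+130\,m\Lambda\big\rceil .\tag{2}$$
For $\varepsilon>0$, take $\Lambda=c\ln(NH/\varepsilon)$ with a large absolute constant $c$, and let $J$ be the least multiple of $K$ with $\varepsilon J\ge8D+1$. For Theorem 1(b), take $\Lambda=\ln(16N^3T^2)$ and $J=\infty$. Each claimed bound will follow from a bound of $O(ND)$.

#### 4.2.1 Properties of Rounds

Call a round *long* if $L_r\ge3$, or equivalently $f_r<1$. A *group* is the set of long rounds of one output in one epoch.

**Lemma 1.** *Every packet $p$ of a round $r$ satisfies $\mathrm{due}(r)\le d(p)/N+7$. Every span is at most $m$, and every group satisfies $\sum_r1/f_r\le m$.*

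*Proof.* Let $f=\mathrm{due}(r)$. Let $g<f$ be the last frame after which the output has neither a list entry nor an open round, with $g=-1$ if there is none. Put $n=f-g-1$.

An entry was removed in each of the frames $g+1,\dots,f-1$. None of these entries was closed by step 2, since its removal would have left the output empty. At most $3(n/K+1)\le\varepsilon n+3$ of them came from step 1, and the rest are full rounds.

Hence at least $N((1-\varepsilon)n-3)$ packets arrived after frame $g$ and precede $p$ in the reference. They and $p$ leave the reference in distinct line slots after frame $g$, so
$$(1-\varepsilon)\big(d(p)+1-(g+1)N\big)\ge N\big((1-\varepsilon)n-3\big).$$
Since $\varepsilon\le1/2$, this gives $fN\le d(p)+1+6N$, which proves the first claim.

In Theorem 1, suppose a round opens in frame $f_0$. It closes by its due frame, which is less than $f_0+\sigma/N+8\le f_0+H$. Its span is therefore at most $2$, and no round is long.

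In Theorem 2, an epoch has $m$ ticks. The rounds of one output fill one after another, so $\sum_r(L_r-1)\le m-1$ within an epoch. A long round has $1/f_r=L_r/2\le L_r-1$. ∎

**Lemma 2.** *Let $\gamma=(N/(N-1))^2/(4D)$, so that $1/(4D)\le\gamma\le1/D$. For every port $\ell$ and vector $z$, Algorithm 1 gives*
$$\mathbb E\big(z\cdot(O_r^\ell-\mu_r)\big)^2\le2z^{\mathsf T}C_rz .$$
*If all counters are at most $D$ in absolute value, it also gives $\mathbb E\,O_r^\ell=\mu_r-\gamma C_rx^\ell$.*

*Proof.* Let $\kappa$ be the place first mapped to $\ell$, let $\kappa'$ be its partner, and let $\ell'$ be the partner's port. Then $(\kappa,\kappa')$ is a uniform pair of distinct places. Independently, $\ell'$ is uniform among the ports other than $\ell$. The first claim follows because $O_r^\ell\in\{v_\kappa,v_{\kappa'}\}$.

For the second claim, no truncation occurs. With $w=v_\kappa-v_{\kappa'}$,
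$$\mathbb E[O_r^\ell\mid\kappa,\kappa',\ell']=\frac{v_\kappa+v_{\kappa'}}2-\frac{ww^{\mathsf T}(x^\ell-x^{\ell'})}{8D}.$$
We have $\mathbb E\,ww^{\mathsf T}=\frac{2N}{N-1}C_r$. Since the counter vectors sum to zero, $\mathbb E(x^\ell-x^{\ell'})=\frac N{N-1}x^\ell$. Independence completes the proof. ∎

#### 4.2.2 Balance at the Input Ports

**Lemma 3.** *Let $A_1,\dots,A_t$ be symmetric with $0\preceq A_s\preceq I$. Let $z_t$ be a unit vector, and define $z_{s-1}=(I-A_s)z_s$. Then $\|z_s\|_2\le1$ and $\sum_sz_s^{\mathsf T}A_sz_s\le1$. If $x_0=0$ and $x_s=(I-A_s)x_{s-1}+\xi_s$, then $z_t\cdot x_t=\sum_sz_s\cdot\xi_s$.*

*Proof.* Since $A_s^2\preceq A_s$, we have $\|z_{s-1}\|_2^2\le\|z_s\|_2^2-z_s^{\mathsf T}A_sz_s$. Also, $z_s\cdot x_s=z_{s-1}\cdot x_{s-1}+z_s\cdot\xi_s$. Both relations telescope. ∎

Fix an era. After a tick, the *deviation* of link $(i,\ell)$ is the number of the era's packets assigned to that link so far, minus $1/N$ times the number that have arrived at input $i$. Let $G$ be the largest absolute deviation over all links and all ticks of the era.

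**Lemma 4.** *If all rounds of the era close within its first $n$ ticks, then $\mathbb P(G>4D)\le8nN^2e^{-\Lambda}$.*

*Proof.* We begin with the harmonic sum. Fix a tick and an input $i$, and consider the rounds that are open at its end or closed during it. Let such a round $r$ have age $a_r$ and contain $n_r$ packets of input $i$. The input receives at most $HN$ packets per tick, and a packet that arrived $a-1$ ticks ago lies in a round of age at least $a$. Therefore
$$\sum_r\frac{n_r}N\min\{1,2/a_r\}\le H\sum_{a=1}^m\frac2a\le D.\tag{3}$$

*Closed rounds.* Define $A_s=\gamma\sum_rf_rC_r$, summed over the rounds that close in tick $s$. Since $C_r\preceq\mathrm{diag}(\mu_r)$, inequality (3) gives $0\preceq A_s\preceq I$.

Fix a tick $t$, an input $i$ and a port $\ell$, and drop the superscript $\ell$. Apply Lemma 3 with $z_t$ the $i$th unit vector. For a round $r$ that closes in tick $s\le t$, write $z_r=z_s$ and $q_r=z_r^{\mathsf T}C_rz_r$. These quantities depend only on the traffic, and
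$$\sum_rf_rq_r\le1/\gamma\le4D.\tag{4}$$

Reveal all offsets first. Then reveal the patience and balancing coins of each round, in order of closing. Let $M_r=O_r-\mathbb E[O_r\mid\text{past}]$, and let $O_r^0$ be the value that $O_r$ takes under default ports.

Let $x_s$ be the counter vector after tick $s$. If no counter exceeds $D$ in absolute value before tick $t$, then Lemma 2 gives, for $s\le t$,
$$x_s=(I-A_s)x_{s-1}+\sum_{r\text{ closing in }s}\big[(1-f_r)(O_r^0-\mu_r)+M_r\big].$$
By Lemma 3, the $i$th entry of $x_t$ is then $U+V$, where
$$U=\sum_{r\text{ long}}(1-f_r)g_r,\qquad g_r=z_r\cdot(O_r^0-\mu_r),\qquad V=\sum_rz_r\cdot M_r .$$

We bound $U$ and $V$ without conditioning on the size of the counters. Each $g_r$ depends only on the offset of its group. Because that offset is uniform, $\mathbb Eg_r=0$ and $\mathbb Eg_r^2=q_r$. Also $|g_r|\le2$.

Different groups contribute independently to $U$. By Lemma 1, a group has at most $m$ rounds, so it contributes at most $2m$ in absolute value. Within a group, the Cauchy–Schwarz inequality gives
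$$\Big(\sum_r(1-f_r)g_r\Big)^2\le\Big(\sum_r\frac1{f_r}\Big)\Big(\sum_rf_rg_r^2\Big)\le m\sum_rf_rg_r^2 .$$
By (4), $U$ has variance at most $4mD$. Thus (1) and (2) give
$$\mathbb P(|U|\ge D/2)\le2e^{-D/(35m)}\le2e^{-\Lambda}.$$

Next, let $Y=\sum_{r\text{ long}}f_rg_r^2$. It is a sum of independent group terms in $[0,4m]$. Its mean is at most $4D$, so its variance is at most $16mD$. By (1), $\mathbb P(Y\ge8D)\le e^{-D/(3m)}\le e^{-\Lambda}$.

The increments of $V$ are at most $2$ in absolute value. If $f_r=1$, Lemma 2 bounds the conditional variance of the increment by $2q_r$. If $r$ is long, the conditional variance is at most
$$\mathbb E\big[(z_r\cdot(O_r-O_r^0))^2\mid\text{past}\big]\le f_r(4q_r+2g_r^2).$$
These variances sum to at most $16D+2Y$. Since $m\ge2$, we obtain
$$\mathbb P(|V|\ge D/2,\ Y<8D)\le2e^{-D/260}\le2e^{-\Lambda}.$$

If some counter first exceeds $D$ in absolute value after tick $t$, then $|U+V|>D$ for that tick and counter. So all counters stay within $D$, except with probability $5nN^2e^{-\Lambda}$.

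*Open rounds.* The deviation of link $(i,\ell)$ after tick $t$ equals its counter plus
$$\sum_{r\text{ open, released}}\Big(I_r-\frac{n_r}N\Big)-\sum_{r\text{ open, not released}}\frac{n_r}N .$$
Here $I_r$ indicates that $\ell$ is the default port of one of the $n_r$ packets of input $i$ in $r$.

Open rounds belong to distinct outputs. Given the patiences, the $I_r$ are therefore independent Bernoulli variables with means $n_r/N$, and these means sum to at most $mH$. By (1), the first sum exceeds $D$ in absolute value with probability at most $2e^{-D/(2m)}\le2e^{-\Lambda}$.

The second sum has independent terms in $[0,1]$, and its mean is at most $D$ by (3). It exceeds $2D$ with probability at most $e^{-D/3}\le e^{-\Lambda}$. A union bound over $t$, $i$ and $\ell$ finishes the proof. ∎

#### 4.2.3 From Balance to Delay

First let $\varepsilon>0$. Let $G_k$ be the value of $G$ in era $k$, and call the era *bad* if $G_k>4D$. We always have $G_k\le JN$. Eras use separate coins and counters, so they are bad independently, each with probability at most $\beta=8JN^2e^{-\Lambda}$. Let $b(k',k)$ count the bad eras among $k',\dots,k$.

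Consider an input link just after the packets assigned in tick $s$ have joined its queue. The link can send $H$ packets per tick. Its queue length is therefore the maximum, over $s'\le s$, of the number of packets assigned in ticks $s',\dots,s$ minus $H(s-s')$. If $s'$ and $s$ lie in eras $k'$ and $k$, this quantity is at most
$$H+1-\varepsilon H(s-s')+2\sum_{h=k'}^kG_h.\tag{5}$$
We have $H(s-s')\ge J(k-k'-1)^+$ and $\varepsilon J\ge8D+1$. So a packet of era $k$ joins a queue of length at most
$$Q_k=H+16D+3+\max_{k'\le k}\big[2JN\,b(k',k)-(k-k'+1)\big].$$

A round $r$ of era $k$ closes by frame $\mathrm{due}(r)$. Its packets have therefore reached their intermediate ports before frame $\mathrm{due}(r)+2H+Q_k$.

Define the *lag* of $r$ as $F(r)-\mathrm{due}(r)$. Let $r'$ be the previous round of the same output, and suppose that $h$ epoch ends separate the two. The dummy entries make their due frames differ by at least $1+2h$. The delivery rule requires a gap of only $1+\min\{h,1\}$. Hence
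$$\mathrm{lag}(r)\le\max\{2H+Q_k,\ \mathrm{lag}(r')-h\}.\tag{6}$$
Every era end is an epoch end, so iterating (6) gives
$$\mathrm{lag}(r)\le3H+16D+3+Z,\qquad Z=\max_{k'\le k}\big[2JN\,b(k',k)-(k-k'+1)\big]^+ .$$
The round is delivered before frame $F(r)+2$. By Lemma 1, each of its packets has
$$R(p)\le N(3H+16D+12)+NZ .$$

The variable $Z$ is dominated by the supremum of a random walk with steps $2JN\cdot\mathrm{Bernoulli}(\beta)-1$. Since $J=O(H\Lambda/\varepsilon)$, a large enough $c$ ensures $2JN\beta\le1/2$. Kingman's inequality then gives, again for large $c$,
$$\mathbb E[NZ]\le4J^2N^3\beta=32J^3N^5e^{-\Lambda}\le(\varepsilon/N)^{10}.$$
In Theorem 1(a), $D=O(\sigma/N+\log(N/\varepsilon))$. In Theorem 2, $D=O(\varepsilon^{-1/2}\log(N/\varepsilon))$. This proves both statements.

For Theorem 1(b), there is a single era, and all rounds close within $T+1$ ticks. Lemma 4 gives $G\le4D$, except with probability $1/(NT)$. Then (5) bounds every queue by $H+1+8D$. The argument for (6) bounds every lag by $3H+1+8D$, so $R(p)=O(ND)$ for all packets. ∎

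*Remark.* When $\varepsilon>0$, delivered packets pass through a FIFO to the slower output line. Our delivery order differs from the reference order by fewer than $N$ positions. So, as long as all relative delays so far are at most $B$, a packet leaves that FIFO by slot $d(p)+B+O(N)$.

### 4.3 Proof of Theorem 3

With resequencing, we can balance inputs and outputs together, one packet at a time. Let $D=\lceil10\ln(4N^4T^2)\rceil$. Keep a vector $w^\ell\in\mathbb R^{2N}$ for each intermediate port, initially zero, with one entry per input and per output.

Process packets in arrival order, with ties broken by input number. For the current packet, let $y$ be the sum of the unit vectors of its input and its output. Choose port $\ell$ with probability
$$\frac1N\Big(1-\frac{y\cdot w^\ell}{2D}\Big).$$
Then add $(\mathbf 1\{\ell\text{ chosen}\}-1/N)\,y$ to every $w^\ell$. The probabilities sum to one, and they lie in $[0,2/N]$ while all entries are within $D$. If an entry leaves that range, choose uniformly from then on.

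Until that happens, $w^\ell$ obeys the recursion of Lemma 3 with $A_s=y_sy_s^{\mathsf T}/(2DN)$. The noise $\xi_s$ is $y_s$ times a centered indicator of conditional variance at most $2/N$.

Each entry is thus a martingale sum with increments at most $2$. Its conditional variances sum to at most $\frac2N\sum_s(z_s\cdot y_s)^2\le4D$. By (1) and a union bound, some entry leaves the range with probability at most $4N^3Te^{-D/10}\le1/(NT)$.

Suppose that none does. Then each input link receives at most $n/N+2D$ packets in any $n$ slots. Applying this from the start of a busy period shows that FIFO service delays a packet by at most $\Delta=2DN$.

Let packet $p$ enter the FIFO queue of its second link in slot $d(p)+\Delta$. The packets entering for one output in any $n$ slots are at most $n$ consecutive packets of that output. The same bound therefore applies to the second link, and $p$ is delivered by slot $d(p)+2\Delta$. The resequencing buffer emits it in exactly that slot. ∎

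## 5 Lower bounds

### 5.1 Formal statement of the results

Both results allow central control with instant knowledge of the whole switch.

**Theorem 4.** *There is an absolute constant $c_0>0$ with the following property. For every reordering-free switch, some traffic of length $O(N^3)$ gives*
$$\mathbb E\max_pR(p)\ge c_0N\min\{\varepsilon^{-1/3},N^{1/2}\}.$$
*If the switch is deterministic, some such traffic gives $\max_pR(p)\ge c_0N\min\{1/\varepsilon,N\}$. For $\varepsilon=0$, each minimum is its second term.*

**Theorem 5.** *Let $\varepsilon=0$. For every deterministic switch, with or without resequencing, some traffic of length polynomial in $N$ gives $\max_pR(p)\ge N^2/64-N-1$.*

Both proofs build a large backlog in the reference. Theorem 1 shows that Theorem 4 needs such a backlog.

### 5.2 Proof of Theorem 4

Suppose an output must deliver a long run of one VOQ, in order and with few idle slots. Consecutive packets of that VOQ must then use nearly consecutive intermediate ports. We make one input serve many such VOQs, so that it loses control over its own links.

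#### 5.2.1 The Traffic

Let $k$ be even with $4\le k\le(N-1)/2$, and put $B=k^2N$. In this proof, slots and line slots are counted from $1$.

The first $B-kN$ line slots form a *prelude*. In each of them, inputs $2j-1$ and $2j$ both receive a packet for output $j$, for $j=1,\dots,k$.

The next $B$ line slots form $k$ *phases* of equal length, in which only input $0$ is active. In each phase it receives a *block* of $N$ packets for each of the $k$ outputs. Their order is set by bits $s_1,\dots,s_k$, chosen at the start of the phase. The *opening* of the phase brings the first $N/2$ packets of each block with $s_j=1$. The remaining packets follow.

The reference finishes the prelude packets in line slot $2B-2kN$, by which time the first $k-1$ phases have arrived. It finishes all packets by line slot $2B-kN+N$. For $n\le2B$, the $n$th line slot lies between slots $n$ and $n+4\varepsilon B+1$.

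Let $R=\max_pR(p)$, which we may assume is finite, and put
$$S=R+\lceil4\varepsilon B\rceil+N+1 .$$
Then the following two facts hold.

- (i) All prelude packets are delivered by slot $2B-2kN+S$.
- (ii) All packets are delivered by slot $2B-kN+S$.

#### 5.2.2 Constraints at the Input and the Outputs

Let $\omega=\exp(2\pi\mathrm i/N)$, and give a packet that uses intermediate port $\ell$ the weight $\omega^\ell$. Let $\Phi_q$ be the total weight of the opening of phase $q$.

*The input.* By (ii), the last $B-n$ packets of input $0$ leave it in slots $B-kN+n+1,\dots,2B-kN+S$. They fill all but $S$ slots of this interval. The sum of $\omega^t$ over any interval has modulus at most $N\le S$, so their total weight has modulus at most $2S$. Taking the difference of two such sums gives
$$|\Phi_q|\le4S.\tag{7}$$
The same count shows that, when a phase starts, at most $S$ earlier packets are still at input $0$.

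*The outputs.* Let $t_j(n)$ be the delivery slot of the $n$th packet of VOQ $(0,j)$. Because the switch is reordering-free, $t_j(n)-n$ is nondecreasing in $n$.

The prelude takes $2B-2kN$ of the slots in (i). So for $n>S$ we have $t_j(n)-n\ge2B-2kN$. By (ii), $t_j(kN)-kN\le2B-2kN+S$. Hence $t_j(n)-n$ grows by at most $S$ over the range $n>S$.

*Predicting the ports.* Fix a phase $q>k/2$ and an output $j$. Suppose some packet of block $q-1$ has left input $0$ before phase $q$ starts. Take the lowest-numbered such packet, say number $n$ with port $\ell$, and set $\theta_j=\ell-n$. If there is none, set $\theta_j=0$ and call $j$ *late*. At most $S/N$ outputs are late. The values $\theta_j$ are determined before the bits of phase $q$ are chosen. Define
$$X_q=\Big(\sum_{n=1}^{N/2}\omega^n\Big)\sum_{j=1}^ks_j\omega^{\theta_j}.$$
The first factor has modulus $1/\sin(\pi/N)\ge N/\pi$. We claim that, in every outcome,
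$$\sum_{q>k/2}|X_q|\le9kS.\tag{8}$$

If $S>kN/4$, this follows from $|X_q|\le kN/2$. Otherwise, all packets in blocks $k/2,\dots,k$ have numbers above $S$. Let $g_{jq}$ be the growth of $t_j(n)-n$ from the first packet of block $q-1$ to the last packet of block $q$. Then $\sum_{q>k/2}g_{jq}\le2S$.

If $j$ is not late, packet $n$ of block $q$ uses port $\theta_j+n+g$ for some $0\le g\le g_{jq}$. Its weight differs from $\omega^{\theta_j+n}$ by at most $2\pi g_{jq}/N$. A late output contributes at most $N$ to $|X_q-\Phi_q|$. Therefore
$$|X_q-\Phi_q|\le S+\pi\sum_jg_{jq}.$$
Together with (7), this bounds the sum in (8) by $(5/2+2\pi)kS\le9kS$.

#### 5.2.3 Choosing the Bits

Choose the bits independently and uniformly, and condition on the $\theta_j$. The sum $W=\sum_j(2s_j-1)\omega^{\theta_j}$ has $\mathbb E|W|^2=k$ and $\mathbb E|W|^4\le3k^2$. By Hölder's inequality, $\mathbb E|W|\ge\sqrt{k/3}$.

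The sum $\sum_js_j\omega^{\theta_j}$ is a constant plus $W/2$, and $W$ is symmetric. Its expected modulus is thus at least $\sqrt{k/12}$. Taking expectations in (8) gives $\mathbb ES\ge N\sqrt k/200$.

Let $k$ be the largest even integer not exceeding $\min\{(N-1)/2,(1600\varepsilon)^{-2/3}\}$. Then $4\varepsilon B\le N\sqrt k/400$, so
$$\mathbb ER\ge N\sqrt k/400-N-2 .$$
Some fixed choice of bits does at least as well. This proves the first bound when $k$ exceeds an absolute constant. Otherwise the claimed bound is $O(N)$, and it follows from the lone packet of Sec. 3.1.

Against a deterministic switch, we can choose the bits knowing the $\theta_j$. Set $s_j=1$ exactly when $\omega^{\theta_j}$ has positive projection on a chosen direction. Averaged over all directions, the positive projections sum to $k/\pi$. So some direction gives $|\sum_js_j\omega^{\theta_j}|\ge k/\pi$, and (8) yields $S\ge Nk/200$.

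Let $k$ be the largest even integer not exceeding $\min\{(N-1)/2,1/(1600\varepsilon)\}$. Then $R\ge Nk/400-N-2$, and small $k$ is handled as before. ∎

### 5.3 Proof of Theorem 5

Suppose the relative delay never exceeds an integer $R\le N^2$ on traffic of the following form. Let
$$n=N/2,\qquad M=8nN(R+N)^2+1,\qquad B=MN,$$
and let $u,v$ range over $0,\dots,n-1$.

1. For $B$ slots, inputs $u$ and $u+n$ both receive packets for output $u$.
2. Next, each input $u$ receives a packet for output $u$ in every slot, except during *moves*. In a move $(u,v)$ with $u\ne v$, input $u$ receives packets for output $v$ instead, for $N/2$ slots. There are at most $M$ moves, and each is followed by $2B+R$ slots with no move.
3. Finally, for $2B$ slots, each input $u$ receives packets for output $u+n$.

The total length $T$ is polynomial in $N$. During stage 2, the reference backlog of each output $u$ stays between $B/2$ and $2B$. So the packets of a move are delivered before the next move begins, and we may choose that move knowing their ports. Since the switch is deterministic, these choices produce a fixed traffic sequence. The reference is empty at the end of stage 3.

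For a set of packets, define its *excess* at port $\ell$ as the number that use $\ell$, minus $1/N$ times the size of the set. The excesses of a set sum to zero over $\ell$.

Consider a time $t$ in stage 2 when no move is in progress. Let $x_u^\ell(t)$ be the excess of the move packets so far that were destined for output $u$, minus the excess of those that arrived at input $u$. These values are multiples of $1/2$ and start at zero. They sum to zero over $u$, and also over $\ell$.

We can rewrite this quantity as
$$x_u^\ell(t)=\alpha_u^\ell(t)+\beta_u^\ell(t)-\eta_u^\ell .$$
Here $\alpha$ is the excess of all packets for output $u$ that arrive before $t$. The term $\beta$ is the excess of all packets that arrive at input $u$ from $t$ onward. The term $\eta$ is the excess of all packets that ever arrive at inputs $u$ and $u+n$, and it does not depend on $t$.

Suppose $A$ packets for output $u$ arrive before $t$. The reference output has never idled, so they are delivered within the first $A+R$ slots. Thus $\alpha\le R/N+1$. Likewise, the $T-t$ packets counted by $\beta$ leave their input within $T-t+R$ slots, so $\beta\le R/N+1$.

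The $\eta_u^\ell$ sum to zero over $\ell$. Consequently, for any such times $t_0,\dots,t_{N-1}$, one for each port,
$$\sum_\ell x_u^\ell(t_\ell)\le2(R+N).\tag{9}$$
We can drop any term by choosing its time before the first move. Keeping only one term, or all but one, shows that $|x_u^\ell(t)|\le2(R+N)$.

Now treat the ports $\ell=0,\dots,N-1$ in turn. While $x_u^\ell=x_v^\ell$ for some $u\ne v$, make the move $(u,v)$. Its $N/2$ packets have an excess $\delta\in\mathbb Z+\frac12$ at $\ell$. The move therefore raises $\sum_u(x_u^\ell)^2$ by $2\delta^2\ge1/2$.

That sum is at most $4n(R+N)^2$ in every run with at most $M$ moves. So each port takes at most $8n(R+N)^2$ moves, and the process ends before move $M$.

When port $\ell$ is finished, the $n$ values $x_u^\ell$ are distinct multiples of $1/2$ with sum zero. Their absolute values add up to at least $(n^2-1)/8$, so their positive parts add up to at least $(n^2-1)/16$.

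For each $u$, apply (9) at these finishing times, keeping only the positive terms. Summing over $u$ gives
$$\frac{N(n^2-1)}{16}\le2n(R+N),$$
and hence $R\ge N^2/64-N-1$. ∎

## 6 Conclusion

Without speedup, quadratic relative delay is unavoidable for deterministic load-balanced switches. With coordination, randomization and resequencing, it falls to $O(N\log N)$ over polynomial horizons. Patient Rounds matches that order without resequencing when the reference delay is $O(N\log N)$. For unrestricted bursts, no reordering-free switch can do so.

Two questions remain open. For $\varepsilon\ge1/N$, the best relative delay of a randomized reordering-free switch lies between $N\varepsilon^{-1/3}$ and $N\varepsilon^{-1/2}$, up to a logarithm, and we do not know the exponent. We also do not know whether such a switch can come close to $N^{3/2}$ on arbitrary traffic of polynomial length with no speedup at all.
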